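# Responsibility Determines a Finite Perfect-Information Game up to Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi (2024) showed that counterfactual responsibility and responsibility for seeing to it are not definable through each other in finite extensive form games with perfect information. This paper asks how much of such a game can be recovered from the statements about counterfactual responsibility that are true in a single outcome. The answer is the whole game, up to dropping forced moves, merging consecutive moves of one agent, and dropping duplicate options. Among games of height at most $h$, statements of nesting depth $15h+2$ suffice, whatever the number of agents or outcomes. With two or more agents, depth $h-2$ does not.

Consequently, for a fixed finite set of agents and a fixed bound on the height, seeing-to-it responsibility and group counterfactual responsibility are definable through individual counterfactual responsibility. In particular, no single game witnesses the undefinability of seeing-to-it responsibility, which settles a point left open by Shi.

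## 1 Introduction

When a bill reaches the President of the United States, the President may sign it or veto it, and Congress may override a veto. The Civil Rights Act of 1964 became law by signature, and the War Powers Resolution of 1973 by override. Figure 1(a) is a simplified model of this final stage of legislation. Agent $a$ is the President, agent $b$ is Congress, and $p$ means that the bill becomes law.

```
         a                        b
       /   \                    /   \
     w1     b                 u1     a
     p     / \                p     / \
         w2   w3                  u2   u3
         p    ¬p                  p    ¬p

  (a) Veto procedure        (b) Roles exchanged
```
*Figure 1: Two legislative procedures*

An agent is *counterfactually responsible* for a true statement if, at some point of the play, the agent had a strategy to prevent it. Imagine an observer who knows nothing about the procedure but may ask who is responsible for what in the actual outcome.

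In outcome $w_1$, nobody is responsible for the law: a veto could have been overridden, and Congress never got its turn. The observer would hear the same answer in outcome $u_1$ of Figure 1(b), and under a procedure in which the bill becomes law automatically.

The observer can, however, ask about higher-order responsibility. In $w_1$, the bill became law without Congress being responsible for it, and the President could have prevented *that* by a veto. Writing $\mathsf C$ for counterfactual responsibility, the formula $\mathsf C_a(p\wedge\neg\mathsf C_b p)$ is true in $w_1$. It is false in $u_1$ and under the automatic procedure.

How much can such an observer learn? One might expect very little. The questions cannot name nodes or moves, many outcomes may look alike, and an early chance to prevent something hides all later chances of the same agent. I show that the observer nevertheless learns the entire game, including the branches that were not played, up to three trivial simplifications.

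Section 2 reviews related work. Section 3 introduces games and their simplifications, and Section 4 defines the language and states the main theorem. Section 5 proves it, using the hierarchy of responsibility gaps to measure progress. Section 6 derives the definability results and the lower bound.

## 2 Literature review and notion discussion

The definition of counterfactual responsibility used here goes back to Yazdanpanah et al. (2019) and Baier, Funke, and Majumdar (2021). In strategic games, it is definable through seeing-to-it responsibility, but not conversely (Naumov and Tao 2023). Shi (2024) introduced a seeing-to-it modality $\mathsf S$ for finite extensive form games and proved that neither $\mathsf C$ nor $\mathsf S$ defines the other. Cui and Naumov (2024) proved mutual undefinability of the two forms for infinite games.

Shi's two proofs differ. One game defeats all attempts to define $\mathsf C$ through $\mathsf S$, whereas the other direction uses a game that depends on the attempted definition. Whether one game could serve there too is left open (Shi 2024, Appendix A.2). Corollary 2 below shows that none can.

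Shi also introduced higher-order responsibility gaps. Jiang and Naumov (2025) bounded the order at which they close when each agent moves once, and determined the complexity of deciding whether they close at a given order. These results concern one particular sequence of nested formulae. Here I determine what all nested formulae express together. Jiang and Naumov present higher-order responsibility as an alternative to group responsibility. By Theorem 2, on games of bounded height the former defines the latter.

The main theorem characterises a logical equivalence structurally, in the tradition of Hennessy and Milner (1985). Van Benthem (2002) and van Benthem, Bezhanishvili, and Enqvist (2017) match modal languages with several equivalences of games, from bisimulation of moves to equality of the agents' powers. Modality $\mathsf C$ is defined through powers and has no access to single moves, so one might expect a coarse equivalence. Yet both games in Figure 1 give the agents the same powers over $p$ as the automatic procedure, and responsibility tells all three apart.

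Two ingredients are classical. Merging consecutive moves is one of Thompson's (1952) transformations. Recovering a tree from the labels of lowest common ancestors (Lemma 2) is known from Böcker and Dress (1998) and from Gurvich's work on positional games (see Gurvich 2009). That result needs the outcomes to have distinct names. The work in this paper is to show that responsibility supplies such names, at an order linear in the height.

## 3 Extensive form games terminology

Fix a finite nonempty set $\mathcal A$ of agents and a nonempty set of propositional variables. Definitions 1, 2, and 4 restate those of Shi (2024).

**Definition 1.** A *game* is a finite rooted tree whose non-leaf nodes are labelled with agents and whose leaves, called *outcomes*, are labelled with sets of propositional variables.

An *$a$-node* is a node labelled with agent $a$. If $m$ lies on the path from the root to $n$, I write $n\preceq m$ and say that $m$ is an *ancestor* of $n$ and $n$ is *below* $m$. Both terms allow $n=m$, and a *proper* ancestor excludes this.

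The set of outcomes below $n$ is $\Omega(n)$, and the set of all outcomes of game $G$ is $\Omega(G)$. The *height* of a node is the largest number of edges on a downward path from it. The height of a game is that of its root. Isomorphisms preserve roots and labels.

**Definition 2.** For a set $X$ of outcomes, the set $win_a(X)$ is defined by backward induction. It contains

1. an outcome, if the outcome is in $X$;
2. an $a$-node, if it contains some child of this node;
3. any other non-leaf node, if it contains all children of this node.

This set is monotone in $X$. Whether it contains $n$ depends only on $X\cap\Omega(n)$. It does if $\Omega(n)\subseteq X$, and does not if $\Omega(n)\cap X=\varnothing$.

**Lemma 1.** *Let $a$ and $b$ be agents.*

1. *From each node of $win_a(X)\setminus win_a(Y)$, some downward path reaches an outcome without leaving this set.*
2. *If $a\neq b$, the same is true of $win_a(X)\cap win_b(Y)$.*
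3. *If $a\ne b$ and $X\cap Y=\varnothing$, then $win_a(X)\cap win_b(Y)=\varnothing$.*

**Proof.** For items 1 and 2, it suffices to show that each non-leaf node of the set has a child in the set.

In item 1, an $a$-node has some child in $win_a(X)$ and none in $win_a(Y)$. Any other node has all children in $win_a(X)$ and some child outside $win_a(Y)$.

In item 2, an $a$-node has some child in $win_a(X)$ and all children in $win_b(Y)$. Any other node has all children in $win_a(X)$ and some child in $win_b(Y)$.

Item 3 follows because the path in item 2 ends in $X\cap Y$. ∎

An *$(a,X)$-path* is a downward path to an outcome that stays in $win_a(X)$. By item 1 with $Y=\varnothing$, one starts at each node of $win_a(X)$.

**Definition 3.** A *simplification step* is one of the following.

- **R1.** Remove a node with exactly one child, and put the child in its place.
- **R2.** Remove a non-leaf node with the same label as its parent, and attach its children to the parent.
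- **R3.** If two children of a node are roots of isomorphic subgames, remove one of these subgames.

A step maps each surviving outcome to itself. Step R3 maps each removed outcome to its copy under a chosen isomorphism. A game is *reduced* if no step applies. A pair $(H,u)$ is a *reduct* of $(G,w)$ if $H$ is reduced and some sequence of steps takes $G$ to $H$ and outcome $w$ to $u$.

Reducts exist because each step removes a node. No step increases the height. Subgames of reduced games are reduced.

For distinct outcomes $x$ and $y$, let $\delta(x,y)$ be the label of their lowest common ancestor. I include a proof of the next known fact for completeness.

**Lemma 2.** *A bijection between the outcomes of two reduced games that preserves their labels and the function $\delta$ extends to an isomorphism.*

**Proof.** Use induction on the number of outcomes. A reduced game with one outcome has one node. Otherwise, let the root be an $a$-node. For an agent $b$, consider the graph joining outcomes $x,y$ whenever $\delta(x,y)\ne b$.

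If $b\neq a$, all outcomes below different children of the root are joined, so the graph is connected. If $b=a$, its components are the sets $\Omega(c)$ for the children $c$ of the root, because each child is an outcome or a branching node not labelled with $a$. Thus, $\delta$ determines the label of the root and the sets $\Omega(c)$. Apply the induction hypothesis to the children. ∎

## 4 Syntax and semantics

The language $\Phi$ is given by the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf C_a\varphi\mid\mathsf S_a\varphi .$$
The *order* of a formula is the nesting depth of its modalities. A *$\mathsf C$-formula* does not contain $\mathsf S$, and an *$\mathsf S$-formula* does not contain $\mathsf C$. For a set $X$ of outcomes, let
$$cl_a(X)=\bigcup\{\Omega(n)\mid n\in win_a(X)\}.$$

**Definition 4.** The truth set $[\![\varphi]\!]\subseteq\Omega(G)$ is defined as follows.

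1. $[\![p]\!]$ consists of the outcomes whose label contains $p$.
2. Negation and conjunction are complement and intersection.
3. $[\![\mathsf C_a\varphi]\!]=[\![\varphi]\!]\cap cl_a([\![\neg\varphi]\!])$.
4. $w\in[\![\mathsf S_a\varphi]\!]$ if all ancestors of $w$ are in $win_a([\![\varphi]\!])$, and the lowest ancestor $n$ of $w$ with $\Omega(n)\not\subseteq[\![\varphi]\!]$ exists and is an $a$-node.

Node $n$ in item 4 is the parent of what Shi calls the achievement point. Since $X\subseteq cl_a(X)$, item 3 gives
$$cl_a([\![\varphi]\!])=[\![\varphi\vee\mathsf C_a\neg\varphi]\!].\tag{1}$$

The routine proof of the next lemma is in Appendix A.

**Lemma 3.** *An outcome and its image under a simplification step satisfy the same formulae of $\Phi$.*

For outcomes of possibly different games, write $w\equiv_t w'$ if they satisfy the same $\mathsf C$-formulae of order at most $t$.

**Theorem 1 (recovery of the game).** *Let $w$ and $w'$ be outcomes of games $G$ and $G'$, both of height at most $h$. Let $(H,u)$ and $(H',u')$ be reducts of $(G,w)$ and $(G',w')$. The following are equivalent:*

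1. *$w\equiv_{15h+2}w'$;*
2. *$w$ and $w'$ satisfy the same formulae of $\Phi$;*
3. *some isomorphism from $H$ to $H'$ maps $u$ to $u'$.*

## 5 Recovering the game

The plan is to show, from the leaves upwards, that distinct outcomes of a reduced game satisfy different formulae. The obstacle is that an ability inside a subgame can be hidden by a similar-looking ability higher in the tree. I show that such hiding increases the order of a certain responsibility gap. This order is bounded, which limits the total delay along a branch.

Call a set *$t$-definable* if it is the truth set of a $\mathsf C$-formula of order at most $t$. There are finitely many outcomes, so these sets are exactly the unions of $\equiv_t$-classes. Let $[X]_t$ be the union of the classes that meet $X$. It is the least $t$-definable set containing $X$, and $[X]_{t+1}\subseteq[X]_t$. By statement (1), if $X$ is $t$-definable, then $cl_a(X)$ is $(t+1)$-definable. When two games are compared, truth sets and classes are taken in their disjoint union.

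### 5.1 Responsibility gaps as a measure of progress

Fix a game $G$ and let $D(X)=\bigcup_{a\in\mathcal A}cl_a(X)$. The complement of $D^i([\![\neg\varphi]\!])$ is Shi's $i$th-order counterfactual gap for $\varphi$. For each non-root node $n$,
$$\Omega(parent(n))\subseteq D(\Omega(n)),\tag{2}$$
because the agent at the parent can choose $n$. Hence, for nonempty $X$, there is a least $i\ge0$ such that $D^i(X)=\Omega(G)$. Denote it by $gap(X)$. Enlarging $X$ cannot increase $gap(X)$. For a node $v$, define
$$g_t(v)=gap([\Omega(v)]_t).$$

**Lemma 4.** *The number $g_t(v)$ is nondecreasing in $t$ and is at most the distance from $v$ to the root. If $v$ is not the root, then $g_{t+1}(parent(v))\ge g_t(v)-1$.*

**Proof.** The sets $[\Omega(v)]_t$ shrink as $t$ grows. The upper bound follows by iterating statement (2), as in the gap bound of Jiang and Naumov (2025). Finally, $D([\Omega(v)]_t)$ is $(t+1)$-definable, so it contains $[\Omega(parent(v))]_{t+1}$ by statement (2). The last claim follows because $gap(D(X))\ge gap(X)-1$. ∎

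**Lemma 5.** *Let $a\ne b$, $P=cl_a(Y)$, $Z\subseteq P\setminus Y$, and $Q=cl_b(Z)$. Then $D(Q)\subseteq P$ and $Q\neq\Omega(G)$.*

**Proof.** A $(b,Z)$-path ends in $P$ and, by item 3 of Lemma 1, avoids $win_a(Y)$. Hence, each node of $win_b(Z)$ has a proper ancestor in $win_a(Y)$. In particular, $Q\subseteq P$.

Call a node of $win_a(Y)$ *topmost* if it has no proper ancestor in this set. By the previous paragraph, no ancestor of a topmost node is in $win_b(Z)$. No node of an $(a,Y)$-path is in $win_b(Z)$ either. Thus,
$$\text{no }(a,Y)\text{-path from a topmost node ends in }Q.\tag{3}$$
Either a topmost node exists or $P=\varnothing$. In both cases, $Q\ne\Omega(G)$.

Now let $n\in win_r(Q)$ for an agent $r$. To prove $\Omega(n)\subseteq P$, it suffices to find an ancestor of $n$ in $win_a(Y)$. Suppose there is none.

If $r=a$, item 1 of Lemma 1 gives a path from $n$ that avoids $win_a(Y)$ and ends in $Q$. Its end is not in $P$, which contradicts $Q\subseteq P$.

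If $r\ne a$, take an $(r,Q)$-path from $n$. It ends in $P$, so it contains a topmost node $m$. By item 2 of Lemma 1, some $(a,Y)$-path from $m$ ends in $Q$. This contradicts statement (3). ∎

**Lemma 6.** *Let $a\neq b$ and*
$$Q_1=cl_a(Y),\qquad Q_2=cl_b(Q_1\setminus Y),\qquad Q_3=cl_a(Y\cap Q_2).$$
*If $Q_3\ne\varnothing$, then $gap(Q_3)>gap(Y)$.*

**Proof.** Lemma 5 gives $D(Q_2)\subseteq Q_1$ and $Q_2\ne\Omega(G)$. Applied with the agents exchanged and with $Q_1\setminus Y$ in place of $Y$, it gives $D(Q_3)\subseteq Q_2$. Hence, $i=gap(Q_3)$ is at least 2, and $D^2(Q_3)\subseteq Q_1\subseteq D(Y)$. Therefore, $\Omega(G)=D^i(Q_3)\subseteq D^{i-1}(Y)$. ∎

### 5.2 Isolating a subgame

**Definition 5.** A node $v$ is

1. *quiet at $t$* if $g_{t+3}(v)=g_t(v)$;
2. *$t$-separated* if no two distinct outcomes below $v$ are $\equiv_t$-equivalent;
3. *$t$-sealed* if, for each agent $a$ and each $X\subseteq\Omega(v)$ such that a proper ancestor of $v$ is in $win_a([X]_t)$, node $v$ is in $win_a(X)$.

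The last two properties persist as $t$ grows. The root is always sealed.

**Lemma 7.** *Let $v$ be quiet at $t$, and let $m$ be an ancestor of $v$. Let $X\subseteq\Omega(v)$ be inclusion-minimal such that $m\in win_a([X]_{t+2})$. If $n\preceq v$ and $\Omega(n)\cap X\neq\varnothing$, then $n\notin win_b(\Omega(G)\setminus[X]_t)$ for each $b\ne a$.*

**Proof.** Suppose the conclusion fails for $b$. Put $Y=[X]_t$ and define $Q_1,Q_2,Q_3$ as in Lemma 6. Each $Q_i$ is $(t+i)$-definable.

Take $x\in\Omega(n)\cap X$. By minimality, $m\notin win_a([X\setminus\{x\}]_{t+2})$. Thus, item 1 of Lemma 1 gives an $(a,[X]_{t+2})$-path from $m$ to an outcome $y\equiv_{t+2}x$. It is also an $(a,Y)$-path.

Since $m\in win_a(Y)$, we have $\Omega(n)\subseteq\Omega(m)\subseteq Q_1$. Hence, $n\in win_b(Q_1\setminus Y)$, and so $x\in Q_2$. Then $y\in Q_2$, because $Q_2$ is $(t+2)$-definable.

Thus, an ancestor of $y$ is in $win_b(Q_1\setminus Y)$. By item 3 of Lemma 1, it is not on the path from $m$ to $y$, so it is a proper ancestor of $m$. Hence, $\Omega(m)\subseteq Q_2$. It follows that $m\in win_a(Y\cap Q_2)$ and $\Omega(v)\subseteq Q_3$.

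Therefore, $[\Omega(v)]_{t+3}\subseteq Q_3$. Also, $Y\subseteq[\Omega(v)]_t$. By Lemma 6,
$$g_{t+3}(v)\ge gap(Q_3)>gap(Y)\ge g_t(v),$$
which contradicts the assumption that $v$ is quiet at $t$. ∎

**Lemma 8.** *Let $v$ be quiet at $t$, and let $c$ be a child of $v$.*

1. *If $c$ is $t$-separated, then $c$ is $(t+2)$-sealed.*
2. *If $v$ is not an $a$-node, $X\subseteq\Omega(v)$, and $[X]_t\cap\Omega(c)=\varnothing$, then no ancestor of $v$ is in $win_a([X]_{t+2})$.*

**Proof.** For item 1, let $X\subseteq\Omega(c)$, and let an ancestor $m$ of $v$ be in $win_a([X]_{t+2})$. By monotonicity, we may assume that $X$ is minimal with this property. It is nonempty.

Suppose $c\notin win_a(X)$. Take a lowest node $n\preceq c$ such that $\Omega(n)$ meets $X$ and $n\notin win_a(X)$. Node $n$ is not an outcome. By its choice, each child whose outcomes meet $X$ is in $win_a(X)$, and there is such a child. Hence, $n$ is a $b$-node for some $b\neq a$ and has a child $e$ with $\Omega(e)\cap X=\varnothing$. Since $c$ is $t$-separated, $\Omega(e)\cap[X]_t=\varnothing$. Thus, $n\in win_b(\Omega(G)\setminus[X]_t)$, contrary to Lemma 7.

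For item 2, suppose there is such an ancestor, and again replace $X$ by a minimal subset. The agent $b\ne a$ at $v$ can choose $c$, so $v\in win_b(\Omega(G)\setminus[X]_t)$. This contradicts Lemma 7 with $n=v$. ∎

### 5.3 Comparing two subgames

**Definition 6.** Let $x\in\Omega(c)$. An *$a$-alternative of $x$ in $c$* is an inclusion-minimal set $X\subseteq\Omega(c)\setminus\{x\}$ such that some node $n$ with $x\preceq n\preceq c$ is in $win_a(X)$. It is *inner* if it lies below the same child of $c$ as $x$.

**Lemma 9.** *Let $c$ be a node of a reduced game, and let $x\in\Omega(c)$.*

1. *The union of the $a$-alternatives of $x$ in $c$ is $\{y\in\Omega(c)\setminus\{x\}\mid\delta(x,y)=a\}$.*
2. *Each alternative lies below a single child of $c$.*
3. *If $X$ is an inner $a$-alternative, then $c\notin win_a(X)$.*

**Proof.** For a node $e$, let $M(e)$ be the family of minimal sets $X\subseteq\Omega(e)$ with $e\in win_a(X)$. For an outcome, $M(e)=\{\{e\}\}$. For an $a$-node, $M(e)$ is the union of the families of its children. For any other node, its members are the unions of one member from each child's family. By induction, the members of $M(e)$ are nonempty and cover $\Omega(e)$.

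Call $e$ a *side node* if $x$ is not below $e$ and the parent of $e$ is an $a$-node on the path from $c$ to $x$. Suppose that $x\notin X$ and some node of this path is in $win_a(X)$. The lowest such node is an $a$-node, and one of its children is a side node in $win_a(X)$. Conversely, if a side node is in $win_a(X)$, so is its parent. Distinct side nodes have disjoint sets of outcomes. Hence, the $a$-alternatives are exactly the members of the families $M(e)$ for side nodes $e$. This proves items 1 and 2.

For item 3, let $X\in M(e)$ be inner. The parent $n$ of side node $e$ is not $c$, so $n$ has a parent $n'\preceq c$. As the game is reduced, $n'$ is not an $a$-node and has a child other than $n$. Thus, $n'\notin win_a(X)$. But any $(a,X)$-path from $c$ would pass through $n'$. ∎

Let $c$ and $c'$ be either distinct children of one node of a reduced game, or the roots of two disjoint reduced games. Suppose both are $t$-separated. An outcome $x$ below one of them is then $\equiv_t$-equivalent to at most one outcome $x'$ below the other. If $x'$ exists, I call it the *partner* of $x$. For $s\ge t$, outcome $x$ is *$s$-matched* if it has a partner and $x\equiv_s x'$.

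**Lemma 10.** *Let such $c$ and $c'$ be $t$-separated and $t$-sealed. Let $x\in\Omega(c)$ be $(t+1)$-matched, and let $X$ be an $a$-alternative of $x$ in $c$. Suppose that at least one of the following holds:*

1. *$c$ is a root;*
2. *$X$ is inner;*
3. *all elements of $X$ are $t$-matched.*

*Then all elements of $X$ are $t$-matched, and their partners form an $a$-alternative of $x'$ in $c'$.*

**Proof.** Let $W=[X]_t\cap\Omega(c')$. This is the set of partners of the $t$-matched elements of $X$, so $x'\notin W$. I first show that $W$ contains an $a$-alternative of $x'$ in $c'$.

The set $cl_a([X]_t)$ is $(t+1)$-definable and contains $x$. Hence, it contains $x'$, and some ancestor $m$ of $x'$ is in $win_a([X]_t)$. If $m\preceq c'$, then $m\in win_a(W)$, as required.

Otherwise, $c$ and $c'$ are siblings and $m$ is a proper ancestor of both. Since $c$ is sealed, $c\in win_a(X)$. By item 3 of Lemma 9, $X$ is not inner. Thus, condition 3 holds, and $[X]_t=[W]_t$. Since $c'$ is sealed, $c'\in win_a(W)$, as required.

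Now take an $a$-alternative $W_0\subseteq W$ of $x'$ in $c'$. It satisfies condition 3. By the same argument with $c$ and $c'$ exchanged, the set of partners of its elements contains an $a$-alternative of $x$ in $c$. This set is contained in $X$, so it equals $X$ by the minimality of $X$. ∎

**Lemma 11.** *Let $v$ be a non-leaf node of a reduced game. If all children of $v$ are $t$-separated and $g_{t+7}(v)=g_t(v)$, then $v$ is $(t+7)$-separated.*

**Proof.** By Lemma 4, node $v$ is quiet at $t$ and at $t+4$. By item 1 of Lemma 8, its children are $s$-sealed for all $s\ge t+2$. Suppose that $z\equiv_{t+7}z'$ for outcomes $z$ and $z'$ below distinct children $c$ and $c'$.

I claim that each outcome below $c$ is $(t+3)$-matched. This is clear if $c=z$. Otherwise, $c$ is an $a$-node for some agent $a$, and $v$ is not an $a$-node. Consider any child $e$ of $c$ and put $X=\Omega(e)$. Since $c\in win_a(X)$, the $(t+7)$-definable set $cl_a([X]_{t+6})$ contains $z$. Hence,
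$$z'\in cl_a([X]_{t+6}).\tag{4}$$

If no outcome in $X$ were $(t+4)$-matched, then $[X]_{t+4}\cap\Omega(c')=\varnothing$. No node below $c'$ would be in $win_a([X]_{t+6})$. By item 2 of Lemma 8, applied at $t+4$ to the child $c'$, no ancestor of $v$ would be in this set either. This contradicts statement (4).

So some $x\in\Omega(e)$ is $(t+4)$-matched. By items 1 and 2 of Lemma 9, each other outcome below $e$ belongs to an inner alternative of $x$ in $c$. By Lemma 10, applied at $t+3$, that outcome is $(t+3)$-matched. This proves the claim.

By symmetry, the claim also holds for $c'$. Thus, taking partners is a bijection from $\Omega(c)$ to $\Omega(c')$, and it preserves labels. By Lemma 10, applied at $t+2$ with condition 3, it maps each agent's alternatives of each outcome to that agent's alternatives of the partner. By item 1 of Lemma 9, it preserves $\delta$.

By Lemma 2, the subgames at $c$ and $c'$ are isomorphic. Then step R3 applies, although the game is reduced. ∎

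### 5.4 Proof of the main theorem

**Lemma 12.** *In a reduced game, each node $v$ of height $k$ is $t$-separated for some $t$ satisfying $t\le 7g_t(v)+15k$.*

**Proof.** Use induction on $k$. For an outcome, take $t=0$. Otherwise, choose such a number for each child of $v$. Let $s$ be the largest of them, attained at child $c$. Then all children are $s$-separated, and
$$s\le 7g_s(c)+15(k-1).\tag{5}$$

Put $t_j=s+1+7j$. By Lemma 4, the integers $g_{t_j}(v)$ are nondecreasing and bounded. Let $j\ge0$ be least such that $g_{t_{j+1}}(v)=g_{t_j}(v)$, and put $t=t_{j+1}$. Node $v$ is $t$-separated by Lemma 11. By the choice of $j$ and Lemma 4,
$$g_t(v)\ge g_{s+1}(v)+j\ge g_s(c)-1+j.\tag{6}$$
Statements (5) and (6) give
$$t=s+8+7j\le 7(g_s(c)+j)+15(k-1)+8\le 7g_t(v)+15k.\qquad∎$$

**Proof of Theorem 1.** Item 3 implies item 2 by Lemma 3, and item 2 implies item 1.

Assume item 1 and put $t=15h$. By Lemma 3, $u\equiv_{t+2}u'$. At a root, $g_s=0$ for all $s$. Hence, the roots of $H$ and $H'$ are $t$-separated by Lemma 12. They are also sealed.

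By Lemma 9, each outcome of $H$ other than $u$ belongs to an alternative of $u$. By Lemma 10, applied at $t+1$ with condition 1, all outcomes of $H$ are $(t+1)$-matched. The same holds for $H'$.

Thus, taking partners is a label-preserving bijection that maps $u$ to $u'$. By Lemma 10, applied at $t$, and item 1 of Lemma 9, it preserves $\delta$. Item 3 follows from Lemma 2. ∎

## 6 Definability

### 6.1 Through counterfactual responsibility

On games of bounded height, counterfactual responsibility expresses every property of finitely many variables that respects the simplification steps.

**Theorem 2 (expressive completeness).** *Fix $h\ge 0$ and a finite nonempty set $V$ of variables, and consider games whose outcomes are labelled with subsets of $V$. Let $K$ be a property of pairs $(G,w)$ that is unchanged by isomorphisms and simplification steps. Then some $\mathsf C$-formula over $V$ of order at most $15h+2$ defines $K$ in all such games of height at most $h$.*

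**Proof.** In a reduced game, the children of a node are roots of pairwise non-isomorphic subgames. Since $\mathcal A$ and $V$ are finite, induction on $h$ shows that there are finitely many pairs $(H,u)$, up to isomorphism, with $H$ reduced and of height at most $h$. List them as $(H_i,u_i)$.

For $i\ne j$, Theorem 1 gives a $\mathsf C$-formula $\psi_{ij}$ of order at most $15h+2$ that is true in $u_i$ and false in $u_j$. Variables outside $V$ can be replaced by $\bot$. Take the disjunction of the formulae $\bigwedge_{j\ne i}\psi_{ij}$ over those $i$ for which $(H_i,u_i)$ has property $K$. It defines $K$ on the listed pairs and hence, by Lemma 3, on all games of height at most $h$. ∎

**Corollary 1.** *For each $\varphi\in\Phi$ and each $h$, some $\mathsf C$-formula of order at most $15h+2$ has the same truth set as $\varphi$ in every game of height at most $h$.*

**Proof.** Let $V$ be the set of variables of $\varphi$. Erasing other variables from the labels affects no formula over $V$. Apply Theorem 2 and Lemma 3. ∎

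This applies to $\mathsf S_ap$. It also shows that, at height $h$, nesting responsibility beyond order $15h+2$ adds no expressive power.

Theorem 2 covers notions outside $\Phi$ as well. Say that a nonempty group is counterfactually responsible for $p$ if $\mathsf C_ap$ holds after all nodes of the group are relabelled with one of its members $a$. A simplification step remains one after this relabelling. Thus, by Lemma 3 and Theorem 2, on games of bounded height group responsibility is definable through higher-order individual responsibility.

The next corollary answers Shi's question about a single witnessing game.

**Corollary 2.** *In any game with $N\ge2$ outcomes, each formula of $\Phi$ has the same truth set as some $\mathsf C$-formula of order at most $N-2$.*

**Proof.** The relations $\equiv_t$ and $\equiv_{t+1}$ coincide on this game for some $t\le N-2$. Indeed, if $\equiv_0$ has one class, then $t=0$ works because each $cl_a$ fixes $\varnothing$ and $\Omega(G)$. Otherwise, the number of classes starts at two or more and can increase at most $N-2$ times.

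For this $t$, the $t$-definable sets are closed under each $cl_a$, so they include the truth sets of all $\mathsf C$-formulae. Apply Corollary 1. ∎

The bound in Corollary 2 is exact, and the linear growth in Theorems 1 and 2 is necessary. The example and its analysis are adapted from Shi (2024, Appendix A.2).

**Theorem 3 (lower bound).** *Let $a\ne b$ be agents and $h\ge 2$. There is a reduced game of height $h$ with $h+1$ outcomes in which two $\equiv_{h-2}$-equivalent outcomes disagree on $\mathsf S_ap$.*

**Proof.** Label nodes $n_0,\dots,n_{h-1}$ alternately with $a$ and $b$, starting with $a$. Node $n_i$ has two children: an outcome $w_i$ labelled with $\{p\}$, and $n_{i+1}$. Node $n_h$ is an outcome with the empty label. This game is reduced, and $\mathsf S_ap$ is true in $w_0$ and false in $w_1$.

Suppose $Y$ contains none of $w_0,\dots,w_j$. For $i<j$ and any agent $r$, the condition $n_i\in win_r(Y)$ would require both $n_i$ and $n_{i+1}$ to be $r$-nodes. Hence, $cl_r(Y)$ contains none of $w_0,\dots,w_{j-1}$. If instead $Y$ contains all of $w_0,\dots,w_j$, so does $cl_r(Y)$.

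By induction, each $\mathsf C$-formula of order at most $k\le h-2$ is constant on $w_0,\dots,w_{h-1-k}$. Therefore, $w_0\equiv_{h-2}w_1$. ∎

### 6.2 Through seeing-to-it responsibility

With three agents, $\mathsf S$ does not determine the game. Shi (2024, Appendix A.1) gives a three-agent game, with outcomes both inside and outside $[\![p]\!]$, in which $[\![\mathsf S_r\psi]\!]=\varnothing$ for every agent $r$ and every $\mathsf S$-formula $\psi$. Its outcomes satisfy the same $\mathsf S$-formulae as one-node games.

With two agents, the situation is different. The next identity is modelled on the one of Naumov and Tao (2023) for strategic games and is proved in Appendix B. Cui and Naumov (2024) report preliminary results for finite games that I have not been able to consult, so I claim no priority for the identity itself.

**Lemma 13.** *If $\mathcal A$ consists of two agents $a$ and $b$, then in every game*
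$$[\![\mathsf C_a\varphi]\!]=[\![\varphi\wedge(\mathsf S_a\neg\mathsf S_a\neg\varphi\vee\mathsf S_b\neg\mathsf S_b\varphi)]\!].$$

This translation doubles the order, which gives the last result.

**Corollary 3.** *If there are exactly two agents, Theorems 1 and 2 remain true with $\mathsf S$-formulae of order at most $30h+4$ in place of $\mathsf C$-formulae of order at most $15h+2$.*

## 7 Conclusion

In finite games with perfect information, the statements about counterfactual responsibility that hold in one outcome determine the reduced game. The two undefinability results of Shi therefore have different causes. With three agents, seeing-to-it responsibility loses information. Counterfactual responsibility loses none, and fails to define $\mathsf S$ only because the required order grows with the height.

I have not determined the best constant in this growth, which lies between 1 and 15, and the formulae in Theorem 2 can be very long. The restriction to sequential moves is essential. In matching pennies, neither agent can force or prevent a match, so responsibility for statements about the match reveals nothing.

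As for the observer of Figure 1, a complete account of who is responsible for what after the President signs is enough to work out that Congress could have overridden a veto.

# Technical Appendix

## A Proof of Lemma 3

Let a step take $G$ to $G'$, with outcome map $\pi$. This map preserves labels. Let $X'\subseteq\Omega(G')$ and $X=\pi^{-1}(X')$. By induction on formulae, it suffices to show that the following are the same for $(w,X)$ and for $(\pi(w),X')$:

1. whether some ancestor is in $win_a$ of the set;
2. whether all ancestors are in $win_a$ of the set;
3. the existence and the label of the lowest ancestor with an outcome outside the set.

By backward induction, a surviving node is in $win_a(X)$ if and only if it is in $win_a(X')$. Indeed, the quantifiers "some" and "all" in Definition 2 are unaffected by single options, regrouping, and duplicates. The same holds for having an outcome outside the set.

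Under R3, a removed node agrees with its copy in both respects, and the path to $w$ is mapped node by node to the path to $\pi(w)$. Under R1, the removed node agrees with its child in both respects. So items 1–3 are preserved by these steps.

Under R2, suppose the removed node $c$ lies on the path to $w$, between its parent $n$ and its child $e$. If $n$ and $c$ are $a$-nodes, membership in $win_a(X)$ passes from $e$ to $c$ and from $c$ to $n$. Otherwise, it passes from $n$ to $c$ and from $c$ to $e$. In either case $c$ agrees with $n$ or with $e$, so items 1 and 2 are preserved. If $c$ is the ancestor in item 3, its role passes to $n$, which has the same label. ∎

## B Proof of Lemma 13

Write $\overline X$ for the complement of $X$, and regard $\mathsf S_b$ as an operation on sets. In a two-agent game, each node is in exactly one of $win_b(X)$ and $win_a(\overline X)$, by determinacy (Shi 2024, Lemma 2) and item 3 of Lemma 1.

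**Claim.** *If $X\ne\Omega(G)$ and the root is in $win_b(X)$, then $\mathsf S_b(\overline{\mathsf S_bX})=cl_a(\overline X)$. Otherwise, $\mathsf S_b(\overline{\mathsf S_bX})=\varnothing$.*

In the second case, $\mathsf S_bX=\varnothing$, and $\mathsf S_b\Omega(G)=\varnothing$.

In the first case, let $T$ be the set of nodes all of whose ancestors are in $win_b(X)$. The outcomes outside $T$ form $cl_a(\overline X)$. Call a node $n$ *open* if $\Omega(n)\not\subseteq X$. Then $Z=\mathsf S_bX$ consists of the outcomes in $T$ whose lowest open ancestor is a $b$-node. I use three observations.

(i) *Below a non-open node, either all outcomes are in $Z$ or none is.* All nodes below it are in $win_b(X)$, and its outcomes share their lowest open ancestor.

(ii) *Each open node in $T$ has an outcome of $Z$ below it.* Take a lowest open node $m\in T$ below it. Node $m$ is not an outcome, so it has an open child, and this child is outside $win_b(X)$. Hence, $m$ is a $b$-node with a non-open child in $T$. The outcomes below that child are in $Z$.

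(iii) *Each ancestor of an outcome outside $Z$ is in $win_b(\overline Z)$.* For a non-open ancestor, use (i). From an open node, let $b$ choose an open child whenever possible. The play ends outside $X$, or in an outcome whose lowest open ancestor is an $a$-node.

By (iii), $w\in\mathsf S_b\overline Z$ if and only if $w\notin Z$ and the lowest ancestor $n$ of $w$ with $\Omega(n)\cap Z\ne\varnothing$ is a $b$-node. Such an ancestor exists by (ii), applied to the root.

If $w\notin T$, its lowest ancestor in $T$ has a child outside $win_b(X)$, so this ancestor is an open $b$-node. It equals $n$ by (ii) and $Z\subseteq T$. Thus, $w\in\mathsf S_b\overline Z$. If $w\in T\setminus Z$, then by (i) and (ii) node $n$ is the lowest open ancestor of $w$, which is an $a$-node. Thus, $w\notin\mathsf S_b\overline Z$. This proves the claim.

Now let $X=[\![\varphi]\!]$. If $X$ is $\varnothing$ or $\Omega(G)$, both sides of the identity are empty. Otherwise, apply the claim to $(b,X)$ and to $(a,\overline X)$. If the root is in $win_b(X)$, the two disjuncts define $\varnothing$ and $cl_a(\overline X)$, so both sides equal $X\cap cl_a(\overline X)$. If the root is in $win_a(\overline X)$, the first disjunct defines $cl_b(X)\supseteq X$, so both sides equal $X$. ∎
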